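\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{A Dynamic-Gain Approach for Rendering Known Revolute Manipulators Globally Almost Linear and Uncertain Ones Convergent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how closely a manipulator with revolute joints, controlled from joint position and velocity, can imitate linear dynamics under an unmeasured torque of arbitrary amplitude and frequency. With the dynamics known, we add a scalar dynamic gain to a differential-cascaded controller. The map from torque to position error, taken from zero initial error, can then be brought arbitrarily close to any stable rational linear system of relative degree at least two. The closeness holds in the Lipschitz sense and for any fixed number of derivatives, uniformly over all locally integrable torques. With only bounds on the dynamics known, an adaptive PD controller with one state renders the closed loop convergent: under every bounded torque, whose bound the controller does not know, the initial state and past inputs are forgotten exponentially. We obtain the same property, with respect to actuator disturbances, for every known smooth control-affine system that has a constant input matrix and is globally asymptotically and locally exponentially stabilizable by smooth feedback. For a standard two-link arm, one controller state is the fewest that a smooth time-invariant controller needs for convergence.
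\end{abstract}

\section{Introduction}

Tracking control of rigid manipulators is well understood, from the adaptive inverse dynamics and passivity-based schemes \cite{Craig,Slotine} to recent composite designs \cite{Cervantes}. So is the attenuation of disturbances. Smooth stabilizability implies input-to-state stabilizability with respect to actuator disturbances \cite{Sontag}, the gain from a disturbance to the tracking error of a manipulator can be made arbitrarily small \cite{Tomei}, and one adapted gain can bring the state to an assigned ball under matched disturbances of unknown size \cite{KK}. These results compare the actual motion with one nominal motion. In teleoperation, teaching, and impedance control \cite{Hogan}, the external torque is a signal to be transmitted. One would like the manipulator to answer it as a linear system does: responses should add, and the same torque should lead to the same motion whatever happened earlier.

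Wang \cite{Wang} put forward this connection with linear dynamics as a long-standing problem, and approached it with reference dynamics of increased order. The resulting differential-cascaded closed loop is a linear system with a remainder of order $\ell$, which is likened to the remainder in Taylor's theorem. Tracking is proved for zero external torque, and the remainder is not estimated. The difficulty is that an unmeasured torque acts through the inverse of a configuration-dependent inertia matrix, whatever the controller does. Two motions driven by the same torque can therefore separate at a rate that grows with the torque. This limits the classical linearizing effect of a large fixed loop gain \cite{Desoer}. In fact, a large constant torque can destabilize the design of \cite[Sec.~3]{Wang} for every $\ell$, even with exact parameters (Sec.~\ref{sec:ex}). Contraction, incremental stability, convergence, and fading memory \cite{Lohmiller,Angeli,Pavlov,Boyd} describe the desired behavior, but the synthesis results known to us do not provide it here. The backstepping designs in \cite{ZT,ZWM} are formulated for a command that the controller knows. Control contraction metrics \cite{Manchester} require every trajectory of the plant to be stabilizable, and their feedback uses the target trajectory.

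In this paper, we let a scalar gain rise with the effect of the torque and decay afterwards, in such a way that its own dependence on the torque remains under control. For known dynamics, Theorem~1 gives a global form of the Taylor property sought in \cite{Wang}. From zero initial error, the position response equals that of a prescribed stable linear system of relative degree at least two, plus a remainder whose first $\ell$ derivatives are arbitrarily small at \emph{every} input. Superposition thus holds up to an arbitrarily small error, with no restriction on amplitude or frequency. When only bounds on the dynamics are known, Theorem~2 shows that a PD controller with one adapted gain yields exponential forgetting under all bounded torques. Theorem~3 obtains this forgetting for known smooth systems with a constant input matrix from stabilizability of one equilibrium alone (global asymptotic and local exponential, by smooth feedback). It is a counterpart of Sontag's theorem \cite{Sontag} for convergent dynamics. In Theorems~2 and~3 the controller and the rate are independent of the size of the input, while the overshoot may depend on it. Theorem~4 complements these results with an obstruction to static feedback, which applies to the two-link arm of \cite{Wang}. Measurements are exact and the control input is unconstrained throughout.

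\section{Equations of Motion and Convergent Dynamics}

We consider the manipulator
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+\tau^\ast
\end{equation}
with joint position $q\in R^n$, inertia matrix $M$, Coriolis and centrifugal matrix $C$, gravitational torque $g$, control torque $\tau$, and unmeasured torque $\tau^\ast$. We write $|\cdot|$ for Euclidean and induced norms, and $Df(q)[\xi]$ for the derivative of $f$ in the direction $\xi$. We assume the following properties, which hold for manipulators with revolute joints \cite{Spong}.

\emph{Property 1:} The functions $M$ and $g$ are smooth, $M$ is symmetric, and each derivative of $M$ is bounded. There is $L\ge1$ such that $L^{-1}I\le M\le LI$ and $|DM|,|D^2M|,|g|,|Dg|\le L$.

\emph{Property 2:} The matrix $C$ is formed from the Christoffel symbols of $M$. Thus $\dot M-2C$ is skew-symmetric, and with $G=M^{-1}$ and $p=M(q)\dot q$, (\ref{eq:robot}) reads
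\begin{equation}\label{eq:ham}
\dot q=G(q)p,\qquad \dot p=h(q,p)+\tau+\tau^\ast,\qquad h=-\tfrac12\nabla_q(p^TGp)-g .
\end{equation}

For a rate $\mu>0$ and a locally integrable signal $v$, let
\[
\|v\|_t=\int_0^te^{-\mu(t-\sigma)}|v(\sigma)|\,d\sigma .
\]
Note that $\|v\|_\sigma\le e^{\mu(t-\sigma)}\|v\|_t$ for $\sigma\le t$. The next definition is an exponential version of the input-to-state convergence in \cite{Pavlov}.

\emph{Definition 1:} A system with state $X$ in a convex set $\mathcal X$ and measurable input $d$ is \emph{convergent with rate $\mu$} if the following holds for every compact $\mathcal K\subset\mathcal X$ and every $\bar d>0$. The solutions with $X(0)\in\mathcal K$ and $|d|\le\bar d$ stay in one compact subset of $\mathcal X$ for all $t\ge0$, and there is $c_\ast$ such that any two of them satisfy
\begin{equation}\label{eq:conv}
|X(t)-\tilde X(t)|\le c_\ast\big(e^{-\mu t}|X(0)-\tilde X(0)|+\|d-\tilde d\|_t\big).
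\end{equation}

If the system and its input have a common period, (\ref{eq:conv}) makes the iterates of the period map a Cauchy sequence. There is then exactly one periodic response, and it attracts all solutions.

In the proofs, $\delta$ denotes the variation of a solution with respect to the initial state and the input. It suffices to prove (\ref{eq:conv}) for $\delta X$ and $\delta d$, since one can replace $\mathcal K$ by its convex hull and integrate along the segment joining two sets of data. The symbol $c_\ast$ denotes constants that may depend on $\mathcal K$, $\bar d$, and the controller. The symbol $c$ denotes constants that do not depend on the initial state, the input, or the gains. Both may change from line to line.

\section{Control with a Dynamic Gain}

Let the desired position $q_d$ be bounded and twice continuously differentiable with $|\dot q_d|,|\ddot q_d|\le L$, and let $\Delta q=q-q_d$. The controller measures $q$ and $\dot q$ only, and it is given no bound on $\tau^\ast$.

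\subsection{Dynamic Gain with Known Dynamics}

Let $H(\theta)$ be a real rational $n\times n$ transfer matrix whose poles have real parts less than $-\mu$, with $\theta^2H(\theta)$ proper. An example is the admittance $(M_0\theta^2+D_0\theta+K_0)^{-1}$. The objective is to make $\Delta q$ behave as the zero-state response $H\tau^\ast$.

For a design constant $k_0>\mu$, put $H_r(\theta)=k_0H(\theta)/(\theta+k_0)$, and let $(A_r,B_r,C_r)$ be a minimal realization of $(\theta+\mu)H_r(\theta)$. Then $C_rB_r=0$. Define
\begin{equation}\label{eq:z1}
q_r=q_d+C_r\zeta,\qquad e=q-q_r,\qquad z=\dot q_r-ke,\qquad s=\dot q-z,\qquad \psi=M(q)s,
\end{equation}
where the reference state $\zeta$ and the scalar gain $k$ are generated by
\begin{equation}\label{eq:k1}
\dot\zeta=A_r\zeta+B_r\psi,\qquad \dot k=-\nu(k-k_0)+|\psi|^4,\qquad \nu=4\mu+1 .
\end{equation}
The control torque is
\begin{equation}\label{eq:tau1}
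\tau=M(q)\dot z+C(q,\dot q)\dot q+g(q)-\dot M(q)s-\mu M(q)s .
\end{equation}
Since $\dot q_r=\dot q_d+C_rA_r\zeta$, both $z$ and $\dot z$ are explicit functions of $(t,q,\dot q,\zeta,k)$, and no acceleration measurement is involved. Substitution into (\ref{eq:robot}) gives the cascade
\begin{equation}\label{eq:cl1}
\begin{cases}
\dot e=-ke+G(q_r+e)\psi\\
\dot\zeta=A_r\zeta+B_r\psi\\
\dot k=-\nu(k-k_0)+|\psi|^4\\
\dot\psi=-\mu\psi+\tau^\ast
\end{cases}
\end{equation}
with state $X=(e,\zeta,k,\psi)$ in the invariant set $k\ge k_0$. Its solutions exist for all $t\ge0$ and all locally integrable $\tau^\ast$. For the initial state $X(0)=(0,0,k_0,0)$, which corresponds to $\Delta q(0)=\Delta\dot q(0)=0$, define the remainder $\mathcal R$ by
\[
\Delta q=H\tau^\ast+\mathcal R(\tau^\ast).
\]

\emph{Theorem 1:} Let $\ell\ge1$ be an integer. There are $c$ and $\bar k$, depending only on $M$, $H$, $\mu$, and $\ell$, such that for every $k_0\ge\bar k$ the controller (\ref{eq:z1})--(\ref{eq:tau1}) has the following properties.
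\begin{enumerate}
\item[(i)] $\mathcal R(0)=0$, and for all locally integrable $\tau^\ast$ and $v$, all real $\alpha$, and all $t\ge0$,
\begin{equation}\label{eq:taylor}
\Big|\frac{\partial^j}{\partial\alpha^j}\mathcal R(\tau^\ast+\alpha v)(t)\Big|\le c\,k_0^{-1/3}\,\|v\|_t^{\,j},\qquad j=1,\dots,\ell .
\end{equation}
\item[(ii)] The closed loop (\ref{eq:cl1}) is convergent with rate $\mu$.
\end{enumerate}

\emph{Proof:} Put $\eta=2k_0^{-1/3}$ and $K(\sigma,t)=\int_\sigma^tk$. Take $k_0\ge\max\{\nu,4\ell\mu\}$ so large that $\eta\le1$ and $\eta\sup|DG|\le1/2$.

We first show that $k$ dominates $|\psi|$ on every time interval. Distinguishing whether $|\psi|^3\le k^2$ or not, and using $|\psi|^4\le\dot k+\nu k$, we have
\[
|\psi|\le k^{2/3}+\frac{|\psi|^4}{k^2}\le k^{2/3}+\frac{\nu}{k}+\frac{\dot k}{k^2}\le\eta k+\frac{\dot k}{k^2}.
\]
The integral of $\dot k/k^2$ over any interval is at most $1/k_0\le\eta$. Hence, for every input and every initial state,
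\begin{equation}\label{eq:dom}
\int_\sigma^t|\psi|\le\eta\,[1+K(\sigma,t)] .
\end{equation}
This has two consequences. First, the transition matrix $\Phi$ of $\dot\xi=-k\xi+DG(q)[\xi]\psi$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi(t,\sigma)|\le e^{-K(\sigma,t)+[1+K(\sigma,t)]/2}\le2e^{-K(\sigma,t)/2}.
\end{equation}
Second, writing $e^{-K/4}=\int_K^\infty\frac14e^{-u/4}du$ and exchanging the order of integration gives
\begin{equation}\label{eq:layer}
\int_0^te^{-K(\sigma,t)/4}\big(\eta k+|\psi|\big)d\sigma\le4\eta+\eta\int_0^\infty\tfrac14e^{-u/4}(1+u)\,du=9\eta .
\end{equation}

To prove (i), let $\delta^j$ denote $\partial^j/\partial\alpha^j$ along the inputs $\tau^\ast+\alpha v$. Since $q_r-q_d=H_r\tau^\ast$, we have
\begin{equation}\label{eq:split}
\mathcal R(\tau^\ast)=(H_r-H)\tau^\ast+e,
\end{equation}
and $\mathcal R(0)=0$. The impulse response $\varphi$ of $H$ satisfies $\varphi(0)=0$ and $|\varphi|,|\dot\varphi|\le ce^{-\mu t}$. That of $H-H_r$ is $\int_0^te^{-k_0(t-\sigma)}\dot\varphi(\sigma)d\sigma$, which is bounded by $ck_0^{-1}e^{-\mu t}$. The linear term in (\ref{eq:split}) therefore satisfies (\ref{eq:taylor}). We also obtain
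\[
|\delta\psi|\le\|v\|_t,\qquad|\delta q_r|\le c\|v\|_t,
\]
and the higher variations of $\psi$ and $q_r$ vanish.

The gain is $k=k_0+\int_0^te^{-\nu(t-\sigma)}|\psi|^4d\sigma$. Since $\nu=4\mu+1$, we have $\int_0^te^{-\nu(t-\sigma)}|\delta\psi|^4d\sigma\le\|v\|_t^4$. For $1\le i\le4$, H\"older's inequality then gives
\begin{equation}\label{eq:dk}
|\delta^ik|\le c\int_0^te^{-\nu(t-\sigma)}|\psi|^{4-i}|\delta\psi|^id\sigma\le c\,k^{1-i/4}\|v\|_t^i\le c\,k\|v\|_t^i ,
\end{equation}
and $\delta^ik=0$ for $i>4$.

We now prove by induction that
\begin{equation}\label{eq:ind}
|\delta^je(t)|\le c\eta\|v\|_t^j,\qquad j=0,\dots,\ell .
\end{equation}
For $j=0$, this follows from $|e(t)|\le L\int_0^te^{-K(\sigma,t)}|\psi|d\sigma$ and (\ref{eq:layer}). Let $j\ge1$ and suppose that (\ref{eq:ind}) holds for all lower orders, so that $|\delta^iq|\le c\|v\|_t^i$ for $1\le i<j$. Differentiating the first equation of (\ref{eq:cl1}) $j$ times yields
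\[
\frac{d}{dt}\delta^je=-k\,\delta^je+DG(q)[\delta^je]\psi+f_j,
\]
\[
f_j=-\sum_{i=1}^j\binom ji\delta^ik\,\delta^{j-i}e+\big(\delta^j[G(q)]-DG(q)[\delta^je]\big)\psi+j\,\delta^{j-1}[G(q)]\,\delta\psi .
\]
By the chain rule, $f_j$ contains no variation of $e$ of order $j$. Using (\ref{eq:dk}) and the boundedness of the derivatives of $G$, its three terms are bounded by $c\eta k\|v\|_t^j$, $c|\psi|\|v\|_t^j$, and $c\|v\|_t^j$, respectively. As $\eta k\ge1$, we get $|f_j|\le c(\eta k+|\psi|)\|v\|_t^j$. Since $k_0\ge4\ell\mu$, we also have $\|v\|_\sigma^j\le e^{K(\sigma,t)/4}\|v\|_t^j$. Variation of constants with (\ref{eq:Phi}) and (\ref{eq:layer}) now gives (\ref{eq:ind}), and (i) follows from (\ref{eq:split}).

To prove (ii), let the initial state and the input be bounded. Reading (\ref{eq:cl1}) from the bottom shows that $X$ is bounded. The variation $\delta\psi$ satisfies (\ref{eq:conv}). So do $\delta\zeta$ and $\delta k$, since they are driven by $\delta\psi$ through bounded coefficients and their free motions decay at rates greater than $\mu$. Finally, $\delta e$ has the transition matrix (\ref{eq:Phi}), whose decay rate is at least $2\mu$, and its forcing is bounded by $c_\ast(|\delta\psi|+|\delta\zeta|+|\delta k|)$. \qed

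\emph{Remark 1:} Write $\varepsilon=ck_0^{-1/3}$ and $T(\tau^\ast)=\Delta q$. Integrating (\ref{eq:taylor}) with $j=1$ gives, for any two torques,
\begin{align}
|\mathcal R(v_1)(t)-\mathcal R(v_2)(t)|&\le\varepsilon\|v_1-v_2\|_t,\label{eq:lip}\\
|T(v_1+v_2)(t)-T(v_1)(t)-T(v_2)(t)|&\le2\varepsilon\min\{\|v_1\|_t,\|v_2\|_t\}.\nonumber
\end{align}
Thus a small torque is transmitted as by $H$ even on top of an arbitrarily large and fast one. By Young's convolution inequality, $T-H$ has Lipschitz constant at most $\varepsilon/\mu$ on every $\mathcal L_p$, $1\le p\le\infty$. This is the quantity that enters an incremental small-gain analysis of the manipulator coupled to an operator or an environment. For $j\ge2$, (\ref{eq:taylor}) bounds the nonlinear terms of the Taylor expansion of $T$ about any input. The estimates concern the position only.

\emph{Remark 2:} The torque (\ref{eq:tau1}) is that of \cite{Wang} with exact parameters, and $\psi$ is, up to a factor, the momentum residual of \cite{DeLuca}. Dynamic gains that dominate an unbounded incremental rate appear in output feedback stabilization \cite{Praly}. Two features of (\ref{eq:k1}) make the present estimates uniform in the input. The gain is driven by $\psi$ alone, which is linear in $\tau^\ast$, so that no feedback loop passes through $\delta k$. In addition, the power of $|\psi|$ exceeds two. With $|\psi|^2$, the same argument would leave a multiple of $\log[k(t)/k(\sigma)]$ in (\ref{eq:dom}).

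\emph{Remark 3:} Knowledge of the model cannot simply be dropped from (i). Let $q_d$ be constant, and let two manipulators differ only in their gravitational torques, with $v=\tilde g(q_d)-g(q_d)\ne0$. A deterministic controller that holds the first at $q_d$ under zero torque holds the second there under the constant torque $v$, since the measurements coincide. If $\mathcal R(0)=0$ and (\ref{eq:lip}) held for both, then $|H(0)v|\le\varepsilon|v|/\mu$. This fails for invertible $H(0)$ and small $\varepsilon$. Property (ii), in contrast, can be achieved under uncertainty, as we show next.

\subsection{Adaptive Gain without Relying on the Model}

We now assume that only the bound $L$ is known. Choose design constants
\begin{equation}\label{eq:par}
0<b<1,\qquad a=b^4,\qquad0<\lambda\le b^8,\qquad k_0\ge1/\lambda .
\end{equation}
Define a saturation function $w=\nabla P$ by
\[
P(x)=\frac{b^2}{a}\sqrt{1+a^2|x|^2/b^2},\qquad w(x)=\frac{ax}{\sqrt{1+a^2|x|^2/b^2}} .
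\]
Its Jacobian $J=Dw$ is symmetric and positive definite, with smallest eigenvalue $a(1-|w|^2/b^2)^{3/2}$. Hence
\begin{equation}\label{eq:w}
|w|\le b,\qquad\big(a-\tfrac32b^2|w|^2\big)I\le J\le aI,\qquad|DJ|\le cb^7 .
\end{equation}
With $x=\Delta q/\lambda$, the control torque and the adaptation law are
\begin{equation}\label{eq:tau2}
z=\dot q_d-\lambda k\,w(x),\qquad s=\dot q-z,\qquad\tau=-ks,
\end{equation}
\begin{equation}\label{eq:k2}
\dot k=|s|^2/\lambda^2-a(k^2-k_0^2).
\end{equation}
The closed loop has the state $X=(q,p,k)$ in the invariant set $k\ge k_0$.

\emph{Theorem 2:} There is $b_0>0$, depending only on $n$ and $L$, with the following property. If (\ref{eq:par}) holds with $b\le b_0$, then the controller (\ref{eq:tau2}), (\ref{eq:k2}) renders every manipulator with Properties 1 and 2 convergent with respect to $\tau^\ast$, with rate $\mu=ak_0/4$.

\emph{Proof:} Here $c$ depends only on $n$ and $L$. A prime denotes $k^{-1}d/dt$. Put $S=s/(\lambda k)$ and $\chi=(\log k)'$. Then
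\begin{equation}\label{eq:scaled}
x'=S-w,\qquad\chi=|S|^2-a+ak_0^2/k^2,\qquad|S|^2-a\le\chi\le|S|^2 .
\end{equation}
Since $\lambda k\ge1$, we have $|z|\le c\lambda k$ and $|\dot q|\le c\lambda k(1+|S|)$. Moreover,
\begin{equation}\label{eq:P}
P'=w^T(S-w)\le\tfrac12\big(|S|^2-|w|^2\big).
\end{equation}

\emph{Boundedness.} From (\ref{eq:robot}) and (\ref{eq:tau2}),
\[
M\dot s+Cs=-ks+\tau^\ast-g-M\dot z-Cz,\qquad\dot z=\ddot q_d-\lambda k^2[\chi w+J(S-w)].
\]
By the skew-symmetry in Property 2, the function $U=\frac12S^TMS$ satisfies
\[
U'=-|S|^2+\chi S^TM(w-S)+S^TMJ(S-w)-\frac{S^TCz}{\lambda k^2}+\frac{S^T(\tau^\ast-g-M\ddot q_d)}{\lambda k^2}.
\]
Since $S^TM(w-S)\le\frac14w^TMw\le cb^2$, the second and third terms are together at most $cb^2|S|^2+ca|S|(|S|+b)$. The fourth is at most $c\lambda(1+|S|^2)$. Each of these bounds is at most $cb(|S|^2+a)$. The last term is at most $\frac18|S|^2+c_\ast/k^4$. For small $b$, we obtain $U'\le-\frac34|S|^2+\frac18a+c_\ast/k^4$, and therefore
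\[
(2U+\log k)'\le-\tfrac12|S|^2-\tfrac34a+ak_0^2/k^2+c_\ast/k^4 .
\]
The right side is negative when $|S|$ or $k$ is large, so that $S$ and $k$ are bounded. By (\ref{eq:scaled}) and (\ref{eq:P}), $(P-\frac12\log k)'\le\frac12(a-|w|^2)$. This is negative for large $|x|$, because $|w|^2\to b^2>a$. Hence $x$ is bounded as well. These bounds are uniform for initial states in $\mathcal K$ and $|\tau^\ast|\le\bar d$.

\emph{Variational equations.} Introduce
\[
\xi=\frac{\delta q}{\lambda},\qquad\kappa=\frac{\delta k}{k},\qquad\Pi=\frac{G\,\delta p}{\lambda k},\qquad\Sigma=\Pi+J\xi+w\kappa .
\]
From $\delta\dot q=G\delta p+DG[\delta q]p$, we have $\delta s/(\lambda k)=\Sigma+DG[\xi]p/k$. The quantities $|p|/k$, $|M'|$, $|G'|$, and $|\partial h/\partial p|/k$ are at most $c\lambda(1+|S|)$, and $|\partial h/\partial q|/k^2\le c\lambda^2(1+|S|^2)$. Let $\simeq$ denote equality up to terms bounded by $c\lambda(1+|S|^2)(|\xi|+|\kappa|+|\Sigma|)$. Linearizing (\ref{eq:ham}), (\ref{eq:tau2}), and (\ref{eq:k2}) gives
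\begin{align*}
\xi'&\simeq\Sigma-J\xi-w\kappa,\\
\kappa'&\simeq2S^T\Sigma-(2a+\chi)\kappa,\\
\Pi'&\simeq-G(\Sigma+S\kappa)-\chi\Pi+G\,\delta\tau^\ast/(\lambda k^2).
\end{align*}
We substitute these into the derivative of $\Sigma$, using $w'=J(S-w)$ and $J'=DJ[S-w]$. The two terms $\pm\chi w\kappa$ cancel, which leaves
\[
\Sigma'\simeq-G(\Sigma+S\kappa)+(J-\chi I)\Sigma+\chi J\xi+\Omega+G\,\delta\tau^\ast/(\lambda k^2),
\]
\[
\Omega=DJ[S-w]\xi-J^2\xi+[J(S-2w)-2aw]\kappa+2wS^T\Sigma .
\]

\emph{Contraction.} Consider
\[
N=\tfrac12\Sigma^TM\Sigma+\tfrac14\kappa^2+\tfrac12b^6|\xi|^2,\qquad Z=|S|^2+|w|^2 .
\]
Then $|\Sigma|,|\kappa|\le c\sqrt N$ and $|\xi|\le cb^{-3}\sqrt N$. In $N'$, the term $-\Sigma^TS\kappa$ from $\Sigma'$ cancels the term $\kappa S^T\Sigma$ from $\kappa'$, whatever the inertia matrix is. Besides $-|\Sigma|^2$ and the input term, there remain the following terms, which we bound using (\ref{eq:w}) and (\ref{eq:scaled}):
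\begin{align*}
\Sigma^TM(J-\chi I)\Sigma&\le ca|\Sigma|^2,\\
\chi\Sigma^TMJ\xi&\le cb(Z+a)N,\\
\Sigma^TM\Omega&\le c|\Sigma|\big(b\sqrt Z+b^5\big)\sqrt N\le\tfrac14|\Sigma|^2+cb(Z+a)N,\\
-(a+\chi/2)\kappa^2&\le-\tfrac12a\kappa^2,\\
b^6\xi^T\Sigma&\le\tfrac14|\Sigma|^2+2b^2aN,\\
-b^6\xi^TJ\xi&\le-ab^6|\xi|^2+3b^2ZN,\\
-b^6\xi^Tw\kappa&\le cb^3|w|N\le cb(Z+a)N .
\end{align*}
The terms omitted under $\simeq$ and the term $\frac12\Sigma^TM'\Sigma$ contribute at most $c\lambda b^{-3}(1+|S|^2)N$. This is at most $cb(Z+a)N$, since $\lambda b^{-3}\le ab$. Altogether,
\[
N'\le-\big(\tfrac12-ca\big)|\Sigma|^2-\tfrac12a\kappa^2-ab^6|\xi|^2+cb(Z+a)N+\frac{|\Sigma||\delta\tau^\ast|}{\lambda k^2}.
\]
For small $b$, the sum of the first three terms is at most $-2aN$, and $cb\le\frac12$. Thus
\[
N'\le\big(-\tfrac32a+\tfrac12Z\big)N+\frac{|\Sigma||\delta\tau^\ast|}{\lambda k^2}.
\]
The coefficient of $N$ can be positive. However, (\ref{eq:P}) and (\ref{eq:scaled}) give
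\[
\tfrac12Z\le|S|^2-P'\le a+(\log k-P)' .
\]
Multiplying $N$ by $e^P/k$ removes the total derivative. Returning to the original time and using $k\ge k_0$, we find that $\tilde N=Ne^P/k$ satisfies
\[
\frac{d}{dt}\tilde N\le-\frac{ak_0}{2}\tilde N+c_\ast\sqrt{\tilde N}\,|\delta\tau^\ast| .
\]
Along the bounded solutions, $\sqrt{\tilde N}$ is uniformly equivalent to $|\delta X|$. This proves (\ref{eq:conv}) with $\mu=ak_0/4$. \qed

\emph{Remark 4:} The law (\ref{eq:k2}) is the high-gain adaptation of \cite{Willems} with a quadratic leakage. The cancellation between $\Sigma'$ and $\kappa'$ is the one familiar from primal--dual gradient flows \cite{Arrow}. Leakage usually serves to prevent drift. Here it also makes the gain forget, which a nondecreasing gain such as that of \cite{KK} does not do.

\emph{Remark 5:} A bounded feedforward torque $\hat\tau_d$ may be added to (\ref{eq:tau2}) and regarded as part of the input. Let $\tau_d$ be the left side of (\ref{eq:robot}) evaluated along $q_d$. Since $q=q_d$, $k=k_0$ is a solution for the input $\tau_d$, Theorem~2 gives
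\[
|\Delta q|+|\Delta\dot q|\le c_\ast\big(e^{-\mu t}+\|\tau^\ast+\hat\tau_d-\tau_d\|_t\big).
\]
Unlike the controllers in \cite{Slotine,Wang}, this one does not estimate the parameters, and exact tracking is guaranteed only with exact feedforward.

\section{Extension to Stabilizable Nonlinear Systems}

The differential-cascaded structure is suggested in \cite{Wang} as a possible basis for general nonlinear design. We show that it yields convergence for
\begin{equation}\label{eq:sys}
\dot x=f(x)+B(u+d),\qquad x\in R^{n_x},\quad u,d\in R^m,
\end{equation}
where $f$ is smooth and known, $B$ is constant and known, $x$ is measured, and $d$ is not. After discarding redundant inputs, $B$ has a left inverse $B^+$. In momentum coordinates, (\ref{eq:sys}) includes manipulators with passive or flexible joints when the disturbance acts at the actuators.

We assume that there is a smooth feedback $u_0$ such that, with $F=f+Bu_0$, the origin of $\dot x=F(x)$ is globally asymptotically stable and $DF(0)$ is Hurwitz. After a linear change of coordinates, there is $\mu\in(0,1/2]$ with $v^TDF(0)v\le-4\mu|v|^2$ for all $v$. By the converse Lyapunov theorem in \cite{Teel}, global asymptotic stability provides a smooth, positive definite, radially unbounded $V$ with $DV\,F\le-V$. Fix $r_0\in(0,\mu]$ so small that
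\begin{equation}\label{eq:local}
v^TDF(\bar x)v\le-3\mu|v|^2\quad\text{for all $v$, whenever }V(\bar x)\le3r_0 .
\end{equation}

Next, choose a smooth $\beta\ge1$ with $\beta=1$ on $\{V\le3r_0\}$, and a smooth $\rho\ge0$ with $\rho(0)=0$ and $D^2\rho\ge I$, such that for all $\bar x$ and $y$,
\begin{equation}\label{eq:major}
|DV(\bar x)|\,|F(\bar x+By)-F(\bar x)|+|DF(\bar x+By)-DF(\bar x)|\le r_0+\beta(\bar x)\rho(y).
\end{equation}
Such functions exist. The left side is at most $|y|\,l(|\bar x|)\,l(|y|)$ for a continuous nondecreasing $l\ge1$, hence at most $r_0+l(|\bar x|)^2|y|^2l(|y|)^2/(4r_0)$. It suffices to let $\beta$ dominate a small multiple of $l(|\bar x|)^2$, and to take $\rho(y)=\phi(|y|^2)$ with $\phi(0)=0$ and with a smooth derivative $d\phi/du\ge1/2$ that is nondecreasing and sufficiently large.

The controller has the states $\zeta\in R^m$ and $r\in(0,r_0]$. With $y=B^+x-\zeta$ and $\bar x=x-By$, it is
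\begin{equation}\label{eq:u3}
u=u_0(x)-\frac{\beta(\bar x)}{r}\nabla\rho(y),\qquad\dot\zeta=B^+F(x),\qquad\dot r=r_0-r-\beta(\bar x)\rho(y).
\end{equation}
The closed loop is the differential cascade $\dot x=F(x)+B\dot y$. The invertible linear map $(x,\zeta)\mapsto(\bar x,y)$ is a degree reduction in the sense of \cite{Wang}, and it gives
\begin{equation}\label{eq:cl3}
\begin{cases}
\dot{\bar x}=F(\bar x+By)\\
\dot y=-\beta(\bar x)\nabla\rho(y)/r+d\\
\dot r=r_0-r-\beta(\bar x)\rho(y).
\end{cases}
\end{equation}

\emph{Theorem 3:} Suppose that the origin of (\ref{eq:sys}) with $d=0$ is globally asymptotically and locally exponentially stabilizable by smooth state feedback. Then the smooth controller (\ref{eq:u3}), which has $m+1$ states, renders the closed loop convergent with respect to $d$, with rate $\mu$. If $d=0$, then $x\to0$.

\emph{Proof:} The bound $r\le r_0$ is preserved. Strong convexity and $\rho(0)=0$ give $y^T\nabla\rho-\rho\ge\frac12|y|^2$. Hence $W=\frac12|y|^2-\log r$ satisfies
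\[
\dot W=-\frac{\beta}{r}\big(y^T\nabla\rho-\rho\big)-\frac{r_0}{r}+1+y^Td\le-\frac{|y|^2/2+r_0}{r}+1+|y|\bar d .
\]
The right side is negative outside a compact subset of $R^m\times(0,r_0]$, and the sublevel sets of $W$ in this set are compact. Thus $y$ is bounded and $r$ is bounded away from zero. By (\ref{eq:major}),
\[
\frac{d}{dt}[V(\bar x)+r]\le-[V(\bar x)+r]+2r_0 .
\]
Therefore $\bar x$ is bounded, and $V(\bar x)<3r_0$ after a time $t_0$ that depends only on $\mathcal K$. On $[0,t_0]$, the estimate (\ref{eq:conv}) follows from Gronwall's inequality.

For $t\ge t_0$, we have $\beta=1$ near the solution, so that
\[
\delta\dot y=-\frac{D^2\rho}{r}\delta y+\frac{\nabla\rho}{r^2}\delta r+\delta d,\qquad\delta\dot r=-\delta r-\nabla\rho^T\delta y .
\]
Let $N=r^2|\delta y|^2+(\delta r)^2$. The terms containing $\nabla\rho$ cancel in $\dot N$. Using $D^2\rho\ge I$ and $\dot r\le1-r$, we obtain
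\begin{equation}\label{eq:cone}
\tfrac12\dot N=r\dot r|\delta y|^2-r\,\delta y^TD^2\rho\,\delta y-(\delta r)^2+r^2\delta y^T\delta d\le-N+\sqrt N\,|\delta d| .
\end{equation}
Hence $(\delta y,\delta r)$ satisfies (\ref{eq:conv}) with the rate $1\ge2\mu$. By (\ref{eq:local}) and (\ref{eq:major}),
\[
\frac{d}{dt}|\delta\bar x|\le[-3\mu+r_0+\rho(y)]\,|\delta\bar x|+c_\ast|\delta y| .
\]
Since $\rho(y)\le r_0-\dot r$ and $r_0\le\mu$, the integral of the bracket over $[\sigma,t]$ is at most $-\mu(t-\sigma)+r_0$. Variation of constants gives (\ref{eq:conv}) for $\delta\bar x$. Finally, $(\bar x,y,r)=(0,0,r_0)$ is an equilibrium for $d=0$, and (\ref{eq:conv}) shows that it attracts all solutions. \qed

\emph{Remark 6:} The hypothesis is necessary up to the addition of controller states, since a smooth time-invariant convergent system with $d=0$ has a globally asymptotically and locally exponentially stable equilibrium. No incremental property of the plant is needed. For example,
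\[
\dot x_1=x_1(x_2^2-1),\qquad\dot x_2=u+d
\]
satisfies the hypothesis with $u_0=-x_2$. It has no control contraction metric in the sense of \cite{Manchester}, since its linearization at the forced equilibrium $(0,2)$ has an uncontrollable unstable mode. Under (\ref{eq:u3}), no bounded disturbance can hold the state there. The gain $1/r$ acts as a barrier, as in funnel control \cite{Ilchmann}, but it constrains a running integral of $\rho(y)$ instead of the size of $y$.

\section{Necessity of the Order Increment}

One may ask whether the dynamic gain could be replaced by a gain that grows quickly with $q$ and $\dot q$. For a closed curve $\gamma$ in the joint space, let $\Psi_\gamma$ be the transition matrix, over one circuit, of
\begin{equation}\label{eq:hol}
\dot\xi=E(\gamma,\dot\gamma)\xi,\qquad E(q,\dot q)\xi=DG(q)[\xi]M(q)\dot q .
\end{equation}
Since $E$ is linear in $\dot q$, this matrix does not depend on the speed along $\gamma$.

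\emph{Theorem 4:} Suppose that $\Psi_\gamma$ has spectral radius greater than one for some piecewise smooth closed curve $\gamma$. Then, for every continuously differentiable feedback $\tau=\tau(q,\dot q)$, there is a continuous periodic torque $\tau^\ast$ with a periodic response that has a Floquet multiplier of modulus greater than one. In particular, the closed loop is not convergent.

\emph{Proof:} Every smooth motion $q(t)$ is the response to some torque. In the coordinates (\ref{eq:ham}), its variational equation is
\begin{equation}\label{eq:var}
\delta\dot q=E(q,\dot q)\delta q+G(q)\delta p,\qquad\delta\dot p=A_1(q,\dot q)\delta q+A_2(q,\dot q)\delta p
\end{equation}
with continuous coefficients that do not involve $\ddot q$. Let $\mathcal S$ be the semigroup of transition matrices of (\ref{eq:var}) along continuous, piecewise smooth motions that begin and end at $\gamma(0)$. Extending such a motion by rest and mollifying it gives one period of a smooth periodic motion. The mollified velocities are uniformly bounded and converge almost everywhere, so the transition matrices converge. If the conclusion fails, every element of $\mathcal S$ therefore has spectral radius at most one.

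Take a maximal chain $0=V_0\subset\dots\subset V_\nu=\mathbb C^{2n}$ of $\mathcal S$-invariant subspaces. We use a standard consequence of Burnside's theorem \cite{Radjavi}, which states that an irreducible algebra of complex matrices containing an invertible element is the full matrix algebra. On each quotient $V_j/V_{j-1}$, the semigroup contains a basis $\{\Phi_i\}$ of this algebra. The traces of $\Phi\Phi_i$ on the quotient are bounded by $2n$ and determine $\Phi$ there. Hence
\begin{equation}\label{eq:burn}
\operatorname{dist}(\Phi Y,V_{j-1})\le c|Y|\qquad\text{for all }\Phi\in\mathcal S,\ Y\in V_j ,
\end{equation}
where $c$ may now depend on the feedback.

Parametrize $\gamma$ by $u\in[0,1]$. Let $\Phi_\omega(u,u_0)$ and $\Psi(u,u_0)$ be the transition matrices of (\ref{eq:var}) and (\ref{eq:hol}) for travel from $u_0$ to $u\ge u_0$ with $\dot u=\omega$. Let $\pi$ be the projection onto $\delta q$, and put $V_j(u)=\Phi_1(u,0)V_j$ and $U_j(u)=\pi V_j(u)$. We use two facts.

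First, $\Phi_1(1,u)\Phi_\omega(u,u_0)\Phi_1(u_0,0)\in\mathcal S$. Thus, for $Y\in V_j(u_0)$, the vector $\Phi_\omega(u,u_0)Y$ lies in $V_j(u)$, and its distance from $V_{j-1}(u)$ is bounded uniformly in $\omega$ and $u$. Second, a pause of any length can be inserted at $\gamma(u)$. Thus $V_j(u)$ is invariant under (\ref{eq:var}) at rest, where $\delta\dot q=G\delta p$. It follows that $G\delta p\in U_j(u)$ whenever $(\delta q,\delta p)\in V_j(u)$.

We claim that $\Psi(u,u_0)U_j(u_0)\subset U_j(u)$. This is trivial for $j=0$; assume it for $j-1$. For $Y\in V_j(u_0)$, variation of constants gives
\[
\pi\Phi_\omega(u,u_0)Y=\Psi(u,u_0)\pi Y+\frac1\omega\int_{u_0}^u\Psi(u,\sigma)\,G\,\delta p\;d\sigma .
\]
By the two facts and the induction hypothesis, the integrand stays within a bounded distance of $U_{j-1}(u)$. The last term is therefore $O(1/\omega)$ modulo $U_{j-1}(u)$. The left side lies in $U_j(u)$, and letting $\omega\to\infty$ proves the claim.

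For $u_0=0$ and $u=1$, the same limit and (\ref{eq:burn}) give $\operatorname{dist}(\Psi_\gamma\pi Y,\pi V_{j-1})\le c|Y|$. The constant does not depend on the curve, so we may apply this to repeated circuits of $\gamma$. The powers of $\Psi_\gamma$ are then bounded on every quotient $\pi V_j/\pi V_{j-1}$. Since $\pi V_\nu=\mathbb C^n$, the spectral radius of $\Psi_\gamma$ is at most one, a contradiction. \qed

\section{A Two-DOF Example}\label{sec:ex}

We examine analytically the horizontal two-link arm simulated in \cite{Wang}, which has uniform links of masses $3.6$ and $2.7$ and common length $1.8$. Its inertia matrix is
\[
M=\begin{bmatrix}a_1+a_2+2a_3\cos q_2&a_2+a_3\cos q_2\\a_2+a_3\cos q_2&a_2\end{bmatrix}
\]
with $a_1=12.636$, $a_2=2.916$, and $a_3=4.374$.

Consider first the controller of degree $\ell$ in \cite[Sec.~3]{Wang}, with the parameter estimate held at its true value. In the notation of that paper, $\psi=M(q)s$ satisfies $\dot\psi=-\lambda_c\psi+\tau^\ast$. For a constant torque and $\psi=\tau^\ast/\lambda_c$, the position obeys
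\[
\frac{d^{\ell+1}\Delta q}{dt^{\ell+1}}+\alpha_\ell\frac{d^\ell\Delta q}{dt^\ell}+\dots+\alpha_0\Delta q=\lambda_{\mathcal S}^\ast\tau^\ast+\frac{1}{\lambda_c}\frac{d^\ell}{dt^\ell}[G(q)\tau^\ast].
\]
Take $q_d=[0,\pi/2]^T$ and $\tau^\ast=[\tau_1^\ast,0]^T$. The equilibrium has $q_2=\pi/2$, where $dG_{21}/dq_2=a_3/(a_1a_2)$. The linearized equation for $q_2$ is decoupled, and the sum of its characteristic roots is
\[
\frac{a_3\tau_1^\ast}{a_1a_2\lambda_c}-\alpha_\ell .
\]
The equilibrium is therefore unstable for large $\tau_1^\ast$, for every $\ell$ and every choice of the gains. Raising the order of these reference dynamics does not by itself give a globally almost linear response.

Next, a direct calculation gives
\[
\operatorname{tr}E(q,\dot q)=\frac{a_3(a_1-a_2)\sin q_2}{a_1a_2-a_3^2\cos^2q_2}\,\dot q_1+\varpi(q_2)\,\dot q_2
\]
for a smooth function $\varpi$. Let $\gamma$ be the boundary of the rectangle $0\le q_1\le1$, $0\le q_2\le\pi/2$, suitably oriented. Liouville's formula yields
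\[
\log\det\Psi_\gamma=\frac{a_3(a_1-a_2)}{a_1a_2}=\frac{15}{13}>0 .
\]
Theorem~4 thus applies to this arm, and likewise to every planar two-link arm with $a_3\ne0$ and $a_1\ne a_2$. For constant $q_d$, the controller of Theorem~2 is time-invariant and has one state. For these arms, the least order of a smooth time-invariant controller that achieves convergence is therefore exactly one, whether the model is known or only the bound $L$ is.

\section{Conclusion}

In this paper, we have used scalar dynamic gains to connect controlled manipulators with linear dynamics under unmeasured torques of any size. For a known manipulator with revolute joints, the position response from zero initial error can be made globally close to any stable rational linear response of relative degree at least two, together with any fixed number of its derivatives. When only bounds on the dynamics are known, one adapted gain gives convergence under all bounded torques. For known smooth systems with a constant input matrix, global asymptotic and local exponential stabilizability by smooth feedback suffices for convergence with respect to actuator disturbances. We have not determined whether the incremental gain from torque to position can be made independent of the torque bound for uncertain manipulators. The effects of measurement noise, sampling, and torque limits also remain to be studied.

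\begin{thebibliography}{99}

\bibitem{Angeli} D.~Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Transactions on Automatic Control}, 47(3):410--421, 2002.

\bibitem{Arrow} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa. \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{Boyd} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Transactions on Circuits and Systems}, 32(11):1150--1161, 1985.

\bibitem{Cervantes} L.~Cervantes-P\'erez, J.~G. Romero, R.~Ortega, V.~Santib\'a\~nez, and J.~Sandoval. Three high performance global tracking composite adaptive controllers for fully actuated Euler-Lagrange systems: Experimental validation. \emph{arXiv:2609.27010}, 2026.

\bibitem{Craig} J.~J. Craig, P.~Hsu, and S.~S. Sastry. Adaptive control of mechanical manipulators. \emph{The International Journal of Robotics Research}, 6(2):16--28, 1987.

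\bibitem{DeLuca} A.~De~Luca and R.~Mattone. Sensorless robot collision detection and hybrid force/motion control. In \emph{Proceedings of the IEEE International Conference on Robotics and Automation}, pages 999--1004, 2005.

\bibitem{Desoer} C.~A. Desoer and Y.-T. Wang. Foundations of feedback theory for nonlinear dynamical systems. \emph{IEEE Transactions on Circuits and Systems}, 27(2):104--123, 1980.

\bibitem{Hogan} N.~Hogan. Impedance control: An approach to manipulation, Parts I--III. \emph{Journal of Dynamic Systems, Measurement, and Control}, 107(1):1--24, 1985.

\bibitem{Ilchmann} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin. Tracking with prescribed transient behaviour. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 7:471--493, 2002.

\bibitem{KK} I.~Karafyllis and M.~Krstic. Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties. \emph{arXiv:2311.07938}, 2023.

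\bibitem{Lohmiller} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

\bibitem{Manchester} I.~R. Manchester and J.-J.~E. Slotine. Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. \emph{IEEE Transactions on Automatic Control}, 62(6):3046--3053, 2017.

\bibitem{Pavlov} A.~Pavlov, N.~van~de Wouw, and H.~Nijmeijer. \emph{Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach}. Birkh\"auser, Boston, 2006.

\bibitem{Praly} L.~Praly. Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate. \emph{IEEE Transactions on Automatic Control}, 48(6):1103--1108, 2003.

\bibitem{Radjavi} H.~Radjavi and P.~Rosenthal. \emph{Simultaneous Triangularization}. Springer, New York, 2000.

\bibitem{Slotine} J.-J.~E. Slotine and W.~Li. On the adaptive control of robot manipulators. \emph{The International Journal of Robotics Research}, 6(3):49--59, 1987.

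\bibitem{Sontag} E.~D. Sontag. Smooth stabilization implies coprime factorization. \emph{IEEE Transactions on Automatic Control}, 34(4):435--443, 1989.

\bibitem{Spong} M.~W. Spong, S.~Hutchinson, and M.~Vidyasagar. \emph{Robot Modeling and Control}. Wiley, Hoboken, NJ, 2006.

\bibitem{Teel} A.~R. Teel and L.~Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 5:313--367, 2000.

\bibitem{Tomei} P.~Tomei. Robust adaptive control of robots with arbitrary transient performance and disturbance attenuation. \emph{IEEE Transactions on Automatic Control}, 44(3):654--658, 1999.

\bibitem{Wang} H.~Wang. A differential-cascaded approach for adaptive control of robot manipulators. \emph{arXiv:2104.03853}, 2021.

\bibitem{Willems} J.~C. Willems and C.~I. Byrnes. Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In \emph{Analysis and Optimization of Systems}, Lecture Notes in Control and Information Sciences 62, pages 49--57. Springer, 1984.

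\bibitem{ZT} M.~Zamani and P.~Tabuada. Backstepping design for incremental stability. \emph{IEEE Transactions on Automatic Control}, 56(9):2184--2189, 2011.

\bibitem{ZWM} M.~Zamani, N.~van~de Wouw, and R.~Majumdar. Backstepping controller synthesis and characterizations of incremental stability. \emph{Systems \& Control Letters}, 62(10):949--962, 2013.

\end{thebibliography}

\end{document}
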